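# A SHORT PROOF OF THE ONE-PASS CONSTRUCTION OF $\mathcal B$-ESSENTIAL GRAPHS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. La Rocca and Roverato showed that the *$\mathcal B$-essential graph* of a $\mathcal B$-consistent chain graph can be obtained by sorting its meta-arrows in heads-first topological order and testing each of them once for merging. We give a simpler proof. Like theirs, it starts from the known fact that merging until no test succeeds yields the $\mathcal B$-essential graph. The rest follows from one invariant: every chain component formed by merging has the same parents as its earliest constituent. The proof applies to any ordering in which the meta-arrows entering a component precede those leaving it. We also show that if no block is required to be a DAG, as in the construction of largest chain graphs, then every ordering works.

## 1 INTRODUCTION

Under the LWF Markov property, distinct *chain graphs* (CGs) may encode the same statistical model, and it is convenient to work with one representative of each equivalence class. The standard choices are the *largest chain graph* of Frydenberg (1990) and, for *directed acyclic graphs* (DAGs), the *essential graph* of Andersson *et al.* (1997). Both are instances of the *$\mathcal B$-essential graph* of Roverato and La Rocca (2006), in which a labelled block ordering $\mathcal B$ expresses prior restrictions on the structure.

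These representatives can be reached by repeatedly merging pairs of chain components that pass a local test; see Studený (2004), Roverato (2005), Roverato and La Rocca (2006) and Studený *et al.* (2009). However, a pair that fails the test may pass it after other mergings, so it is not clear that one sweep through the graph is enough. For DAGs, Chickering (1995) found the arrows of the essential graph in one sweep over suitably ordered edges. La Rocca and Roverato (n.d., Theorem 1), hereafter LR, proved that one sweep over suitably ordered *meta-arrows* constructs any $\mathcal B$-essential graph. A journal version is La Rocca and Roverato (2008); our comparisons refer to the text of LR.

The proof in LR first uses minimal complexes and two ordering conditions to show that the head of each tested meta-arrow is a component of the input graph. It then shows by induction that rejected arrows belong to the $\mathcal B$-essential graph. This requires examining four ways in which the test can fail, in both the initial and the inductive step, by means of complexes, semi-directed cycles and flags.

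We argue instead that a meta-arrow which passes the test too late would already have passed it at its proper turn, because the test would have read the same data. There is then no need to ask why a test fails. Complexes, flags and the case analysis disappear, as does the second ordering condition. The only imported result is the merging construction of Roverato and La Rocca (2006). LR rely on it too, and it says nothing about the order or the number of the tests.

Section 2 collects the definitions and states that result. Section 3 describes the ordering and the algorithm, proves correctness, and then identifies where the ordering is needed.

## 2 $\mathcal B$-ESSENTIAL GRAPHS

Our terminology is that of LR and Cowell *et al.* (1999). A CG is a finite graph with arrows and lines and no semi-directed cycle. Its *chain components*, or simply *components*, are the connected components left when the arrows are deleted. Thus edges within a component are lines, while all edges between two given components are arrows with the same direction. We write $\mathrm{pa}_{\mathcal H}(X)$ for the set of tails of the arrows of $\mathcal H$ that point into $X$. A vertex set is *complete* if its elements are pairwise adjacent.

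If some arrow points from a component $A$ to a component $D$, the set of all such arrows is the *meta-arrow* $A\rightrightarrows D$, with *tail* $A$ and *head* $D$. *Merging* it turns these arrows into lines and changes nothing else.

A *labelled block ordering* $\mathcal B=(V_1^{\ell_1},\dots,V_k^{\ell_k})$ is an ordered partition of the vertex set $V$ with labels $\ell_h\in\{u,d,g\}$.

**Definition 1.** A CG is *$\mathcal B$-consistent* (a $\mathcal B$-CG) if edges between blocks are arrows from the earlier block to the later one, blocks labelled $u$ induce undirected graphs, and blocks labelled $d$ induce DAGs. *Weakly $\mathcal B$-consistent* CGs ($w\mathcal B$-CGs) are defined in the same way, except that a block labelled $d$ may contain lines, provided that its components are decomposable and none of its lines occurs in a flag, that is, an induced subgraph $\alpha\to\gamma-\delta$.

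One CG is *larger* than another if it results from it by turning some arrows, possibly none, into lines. For a $\mathcal B$-CG $\mathcal G$, the *$\mathcal B$-essential graph* $\mathcal G^{\mathcal B}$ is the smallest $w\mathcal B$-CG larger than all the $\mathcal B$-CGs Markov equivalent to $\mathcal G$. It is the largest chain graph when $\mathcal B=(V^g)$ and the essential graph when $\mathcal B=(V^d)$.

**Definition 2.** Let $A\rightrightarrows D$ be a meta-arrow of a $w\mathcal B$-CG $\mathcal H$, and put $P=\mathrm{pa}_{\mathcal H}(D)$ and $Q=P\cap A$. The meta-arrow is *$\mathcal B$-insubstantial*, or simply *insubstantial*, if

(a) $A\cup D$ lies in a single block;

(b) $Q$ is complete;

(c) $P\setminus Q\subseteq \mathrm{pa}_{\mathcal H}(\alpha)$ for every $\alpha\in Q$;

(d) when that block is labelled $d$, equality holds in (c) for every $\alpha\in Q$.

This is Definition 3 of LR, with (d) written as the implication that their proof uses. The following result is recalled in their Section 2.

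**Proposition 1** (Roverato and La Rocca (2006)). *Starting from a $\mathcal B$-CG $\mathcal G$, merge one at a time meta-arrows that are insubstantial in the current graph. Every graph so obtained is a $w\mathcal B$-CG equivalent to $\mathcal G$. If it has no insubstantial meta-arrow, then it is $\mathcal G^{\mathcal B}$.*

## 3 ONE-PASS CONSTRUCTION

Fix a $\mathcal B$-CG $\mathcal G$, and call its components *$\mathcal G$-components*.

### 3.1 ORDERING OF META-ARROWS

For $\mathcal G$-components $C$ and $C'$, write $C\prec C'$ if a nonempty directed path of meta-arrows of $\mathcal G$ leads from $C$ to $C'$. This is a strict partial order, and $\preceq$ allows equality. Let $R_1\rightrightarrows T_1,\dots,R_m\rightrightarrows T_m$ be a list of all the meta-arrows of $\mathcal G$. We call the list *admissible* if every meta-arrow with head $C$ comes before every meta-arrow with tail $C$, for each $\mathcal G$-component $C$.

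Admissibility is ordering condition (i) of LR. Their *heads-first* lists place $R\rightrightarrows T$ before $R'\rightrightarrows T'$ whenever $T\prec T'$, or $T=T'$ and $R\prec R'$. Every such list is admissible.

Let $f(C)$ be the position of the last meta-arrow with head $C$, or $0$ if there is none. We say that $C$ is *closed at time $s$* if $f(C)\le s$. For an admissible list,
$$f(R_j)<j\le f(T_j),\qquad j=1,\dots,m. \tag{1}$$
In particular, $C\preceq C'$ implies $f(C)\le f(C')$.

### 3.2 THE ALGORITHM AND ITS CORRECTNESS

Algorithm 1 is the algorithm of LR, with the list supplied as input and the intermediate graphs numbered.

> **Algorithm 1** One pass over the meta-arrows
>
> **Input:** a $\mathcal B$-CG $\mathcal G$ and a list $(R_i\rightrightarrows T_i)_{i=1}^m$ of its meta-arrows
>
> 1. Set $\mathcal H_0=\mathcal G$.
> 2. For $i=1,\dots,m$, let $A$ and $D$ be the components of $\mathcal H_{i-1}$ containing $R_i$ and $T_i$. If $A\ne D$ and $A\rightrightarrows D$ is insubstantial in $\mathcal H_{i-1}$, merge it to obtain $\mathcal H_i$. Otherwise set $\mathcal H_i=\mathcal H_{i-1}$.
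> 3. Return $\mathcal H_m$.

By Proposition 1, each $\mathcal H_s$ is a $w\mathcal B$-CG. As $s$ increases, adjacencies stay fixed, arrows can only become lines, and components can only grow. In particular, each component of $\mathcal H_s$ is a union of $\mathcal G$-components. The next lemma holds for any list.

**Lemma 1.** *Among the $\mathcal G$-components contained in a component $D$ of $\mathcal H_s$ there is a least one with respect to $\preceq$, called the* root *of $D$. If $T$ is the root of $D$, then $\mathrm{pa}_{\mathcal H_s}(D)=\mathrm{pa}_{\mathcal G}(T)$.*

*Proof.* This is clear for $\mathcal H_0$. Suppose it holds for $\mathcal H$, and let $\mathcal H'$ result from merging an insubstantial $A\rightrightarrows D$. The other components keep their vertices and their parents. Let $S$ and $T$ be the roots of $A$ and $D$. Since $A$ meets $\mathrm{pa}_{\mathcal H}(D)=\mathrm{pa}_{\mathcal G}(T)$, some $\mathcal G$-component $C\subseteq A$ satisfies $S\preceq C\prec T$. Hence $S$ is least in $A\cup D$. By (c), $\mathrm{pa}_{\mathcal H}(D)\setminus A\subseteq\mathrm{pa}_{\mathcal H}(A)$, so $\mathrm{pa}_{\mathcal H'}(A\cup D)=\mathrm{pa}_{\mathcal H}(A)=\mathrm{pa}_{\mathcal G}(S)$. ∎

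**Theorem 1.** *For every $\mathcal B$-CG $\mathcal G$ and every admissible list of its meta-arrows, in particular every heads-first list, Algorithm 1 returns $\mathcal G^{\mathcal B}$.*

*Proof.* We claim that, for every $s$, no insubstantial meta-arrow of $\mathcal H_s$ has a head containing a $\mathcal G$-component closed at time $s$. All $\mathcal G$-components are closed at time $m$, so the claim and Proposition 1 give $\mathcal H_m=\mathcal G^{\mathcal B}$.

Suppose that the claim first fails at time $s$, for the meta-arrow $A\rightrightarrows D$. Let $T$ be the root of $D$, and put $P=\mathrm{pa}_{\mathcal H_s}(D)=\mathrm{pa}_{\mathcal G}(T)$ and $Q=P\cap A$. Since $D$ contains a $\mathcal G$-component closed at time $s$ and $T$ is least in $D$, we have $f(T)\le s$.

The $\mathcal G$-components meeting the nonempty set $Q$ are the tails $R_j$ with $R_j\subseteq A$ and $T_j=T$. Let $i$ be the largest such $j$. By (1), $i\le s$ and all these tails are closed at time $i-1$. Since the claim holds for $\mathcal H_{i-1},\dots,\mathcal H_{s-1}$, none of the iterations $i,\dots,s$ alters an arrow pointing into these tails. Therefore
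$$\mathrm{pa}_{\mathcal H_{i-1}}(\alpha)=\mathrm{pa}_{\mathcal H_s}(\alpha)\quad\text{for every }\alpha\in Q. \tag{2}$$

Iteration $i$ tests $A'\rightrightarrows D'$, where $A'\subseteq A$ and $D'\subseteq D$ are the components of $\mathcal H_{i-1}$ containing $R_i$ and $T$. As $T$ is also least in $D'$, Lemma 1 gives $\mathrm{pa}_{\mathcal H_{i-1}}(D')=P$. By (b), the vertices of $Q$ are pairwise joined by lines in $\mathcal H_s$, and by (2) these edges are already lines in $\mathcal H_{i-1}$. Since $Q$ meets $R_i$, it follows that $Q\subseteq A'$, and so $P\cap A'=Q$.

Thus $A'\cup D'$ lies in the same block as $A\cup D$, and Definition 2 involves the same $P$, the same $Q$ and, by (2), the same sets $\mathrm{pa}(\alpha)$ for both meta-arrows. Hence $A'\rightrightarrows D'$ is insubstantial in $\mathcal H_{i-1}$ and is merged at iteration $i\le s$. This is impossible, because $A'$ and $D'$ lie in different components of $\mathcal H_s$. ∎

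### 3.3 WHERE THE ORDERING IS NEEDED

Theorem 1 does not hold for arbitrary lists. Take $\mathcal B=(V^d)$, let $\mathcal G$ be $\alpha\to\beta\to\gamma$, and list $\beta\to\gamma$ first. This arrow fails (d), after which $\alpha\to\beta$ is merged. The output is $\alpha-\beta\to\gamma$, whereas the essential graph is $\alpha-\beta-\gamma$.

Lemma 1 also shows that such failures require a block labelled $d$. The argument below selects a last parent, as Chickering (1995, Lemma 2) does to find a covered edge in a DAG.

**Proposition 2.** *If no block of $\mathcal B$ is labelled $d$, then Algorithm 1 returns $\mathcal G^{\mathcal B}$ for every $\mathcal B$-CG $\mathcal G$ and every list of its meta-arrows. In particular, one pass in any order constructs the largest chain graph.*

*Proof.* By Proposition 1, it suffices to exclude an insubstantial meta-arrow $A\rightrightarrows D$ in $\mathcal H_m$. Suppose there is one. Let $T$ be the root of $D$, and put $P=\mathrm{pa}_{\mathcal H_m}(D)=\mathrm{pa}_{\mathcal G}(T)$ and $Q=P\cap A$. As $Q$ is complete, the $\mathcal G$-components meeting it are totally ordered by $\prec$. Let $R$ be the greatest, and let $i$ be the position of $R\rightrightarrows T$ in the list.

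Iteration $i$ tests $A'\rightrightarrows D'$, where $R\subseteq A'\subseteq A$ and $T\subseteq D'\subseteq D$. Lemma 1 gives $\mathrm{pa}_{\mathcal H_{i-1}}(D')=P$. Conditions (a) and (b) are inherited from $A\rightrightarrows D$, and (d) is void.

To check (c), take $\alpha\in P\cap A'$ and $\gamma\in P\setminus A'$. If $\gamma\notin A$, then $\gamma\to\alpha$ in $\mathcal H_m$, and hence in $\mathcal H_{i-1}$. If $\gamma\in A$, then $\gamma\in Q\setminus R$, so $\gamma$ is adjacent to $\alpha$ and to some $\rho\in Q\cap R$. The choice of $R$ gives $\gamma\to\rho$ in $\mathcal G$, and this is still an arrow in $\mathcal H_{i-1}$ because $\gamma\notin A'$. Since $\alpha$ and $\rho$ both lie in the component $A'$, we again have $\gamma\to\alpha$ in $\mathcal H_{i-1}$.

So $A'\rightrightarrows D'$ is merged at iteration $i$, contradicting $A\neq D$. ∎

## REFERENCES

ANDERSSON, S.A., MADIGAN, D., PERLMAN, M.D. (1997): A characterization of Markov equivalence classes for acyclic digraphs. *Annals of Statistics, 25*, 505–541.

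CHICKERING, D.M. (1995): A transformational characterization of equivalent Bayesian network structures. In: *Proceedings of the Eleventh Conference on Uncertainty in Artificial Intelligence*. Morgan Kaufmann, San Francisco, 87–98.

COWELL, R.G., DAWID, A.P., LAURITZEN, S.L., SPIEGELHALTER, D.J. (1999): *Probabilistic Networks and Expert Systems*. Springer-Verlag, New York.

FRYDENBERG, M. (1990): The chain graph Markov property. *Scandinavian Journal of Statistics, 17*, 333–353.

LA ROCCA, L., ROVERATO, A. (n.d.): Efficient construction of $\mathcal B$-essential graphs. Università degli Studi di Modena e Reggio Emilia.

LA ROCCA, L., ROVERATO, A. (2008): Chain graph models: topological sorting of meta-arrows and efficient construction of $\mathcal B$-essential graphs. *Statistical Methods and Applications*, doi:10.1007/s10260-007-0050-z.

ROVERATO, A. (2005): A unified approach to the characterisation of equivalence classes of DAGs, chain graphs with no flags and chain graphs. *Scandinavian Journal of Statistics, 32*, 295–312.

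ROVERATO, A., LA ROCCA, L. (2006): On block ordering of variables in graphical modelling. *Scandinavian Journal of Statistics, 33*, 65–81. Cited in LR as a 2004 research report.

STUDENÝ, M. (2004): Characterization of essential graphs by means of the operation of legal merging of components. *International Journal of Uncertainty, Fuzziness and Knowledge-Based Systems, 12*, 43–62.

STUDENÝ, M., ROVERATO, A., ŠTĚPÁNOVÁ, Š. (2009): Two operations of merging and splitting components in a chain graph. *Kybernetika, 45*, 208–248.
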